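# How Many Burnside Steps Does Orbit-Jump MCMC Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Orbit-jump MCMC samples from a symmetric factor graph by proposing a uniformly random orbit, and it mixes in time linear in the number $N$ of orbits. Its implementation replaces this proposal by $k$ steps of the Burnside process, a chain that can take exponentially long to converge. We determine how large $k$ must be for the implemented sampler to mix in time polynomial in $N$. For models with $n$ Boolean variables the answer is $\Theta(\log^* n)$. That many steps suffice for every permutation group and every invariant distribution, and a pigeonhole model needs $\log^* n-O(1)$. The main ingredient is that, for every permutation group, the Burnside transition matrix on orbits has trace at most $N^{1-\alpha}$, where $\alpha>0$ is an absolute constant.

## 1 INTRODUCTION

Lifted inference aims for algorithms whose cost is governed by the number $N$ of *orbits* of a model, the classes of assignments that its symmetries identify. Holtzen, Millstein, and Van den Broeck (2019) introduced *orbit-jump MCMC* for this purpose. It is a Metropolis–Hastings chain that proposes a uniform orbit, and they proved that it mixes in $N\log(1/\varepsilon)$ iterations.

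That guarantee assumes an exact proposal. The algorithm they run makes $k$ steps of the *Burnside process* (Jerrum, 1993) from the current state, with $k=7$ in their experiments. The obvious way to recover the guarantee is to run the Burnside process until it converges, but this can take exponentially many steps (Goldberg and Jerrum, 2002). Each step calls a graph isomorphism tool, so it matters how many are needed.

This paper shows that the number is the iterated logarithm. First, we give a pigeonhole model on which every constant $k$ leads to a mixing time superpolynomial in $N$. Then we prove that $k=O(\log^* n)$ gives a mixing time polynomial in $N$ on every factor graph with $n$ Boolean variables. After so few steps the Burnside process may be far from stationary, but it already proposes every orbit with probability $N^{-O(1)}$.

These results are asymptotic. The constants in the upper bound are very large, and they do not certify a particular choice such as $k=7$. The upper bound also uses two published theorems that rest on the classification of finite simple groups.

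## 2 MOTIVATION

Consider $d$ pigeons and $d$ holes, where $d\ge4$ is a power of two. Each pigeon writes the number of its hole in binary, so there are $n=d\log_2d$ variables. For every ordered triple of distinct pigeons we impose a hard constraint:

> If the first two pigeons share a hole, then all three are in hole 0.

We call this the *binary pigeonhole model*. It has fewer than $d^3$ factors, each with $d^3$ table entries. We color the edges of each factor by argument position, as is usual for asymmetric factors. The automorphisms of the factor graph are then exactly the permutations of the pigeons.

An orbit is a histogram of pigeons in holes, so $N=\binom{2d-1}{d}\le4^d$. Only two orbits satisfy the constraints. Either all pigeons are in hole 0, or they are all in different holes. The sampler must therefore cross between these orbits in a single proposal.

A Burnside step permutes the pigeons of each hole at random and sends each cycle to a random hole. Suppose that we can afford events of probability $N^{-O(1)}=e^{-O(d)}$. If $d/a$ holes are occupied, such an event produces only $O(d/\ln a)$ cycles. Each step thus takes one logarithm of $a$, and going from $a=d$ to $a=1$ takes about $\log^*d$ steps. Section 5.1 makes this argument precise. Section 5.2 shows that, up to a constant factor, no group needs more steps.

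## 3 BACKGROUND

This section fixes notation, which is summarized in Appendix A, and states the results that we cite. All implied constants are absolute.

### 3.1 GROUP THEORY

Let $G$ be a permutation group on a set $V$ of Boolean variables. An *orbit* is an orbit on $\{0,1\}^V$. There are $N(G)$ of them, and $L(G)=\ln N(G)$. A *variable orbit* is an orbit on $V$. There are $\rho(G)$ of them, and the largest has size $m(G)$.

We write $G_x$ for a stabilizer, $G^S$ for the group induced on an invariant set $S$, $G'$ for the commutator subgroup, and $\mathrm{Norm}(G)$ for the normalizer in $\mathrm{Sym}(V)$. Factors of a direct product always act on disjoint sets. We use the following elementary facts without comment.

- If $K\le G$, then $L(G)\le L(K)\le L(G)+\ln[G:K]$.
- If the $S_i$ are disjoint invariant sets, then $L(G)\ge\sum_iL(G^{S_i})$.
- We have $N(G^S)>|S|$, since the *weight* (number of ones) on $S$ is invariant. In particular $\rho(G)\le2L(G)$.

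For $H\le\mathrm{Sym}(R)$, the wreath product $\widehat W=H\wr\mathrm{Sym}(d)$ acts on $d$ copies of $R$, called *rows*. The *color* of a row is the $H$-orbit of its assignment. We always write
$$q=N(H),\qquad \ell=\ln q,\qquad \mu=\min(d,q),\qquad M=q\ln(1+d/q).$$
Note that $\max(\mu\ln2,\ln d)\le M\le d$. Orbits of $\widehat W$ are multisets of colors, so $N(\widehat W)=\binom{q+d-1}{d}$ and
$$\max\{d\ln(q/d),\ \min(d,q-1)\ln2\}\le L(\widehat W)\le M+d\ln(1+q/d).\tag{1}$$
The lower bound also holds for any group that transitively permutes at least $d$ blocks, with a block stabilizer inducing $H$ on its block.

A homomorphism $\varphi:G\to\mathrm{Sym}(d)$ is *giant* if its image contains $\mathrm{Alt}(d)$. It *affects* a variable $p$ if $\varphi(G_p)$ does not contain $\mathrm{Alt}(d)$. We cite three theorems.

- **Unaffected stabilizers** (Babai, 2016, Theorem 1.3.1(a)). If $\varphi$ is giant and $d>\max\{8,2+\log_2m(G)\}$, then $\varphi$ remains giant on the pointwise stabilizer of the unaffected variables.
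- **Small index** (Dixon and Mortimer, 1996, Theorem 5.2A). For $d\ge10$, a proper subgroup of $\mathrm{Alt}(d)$ of index less than $\binom d2$ is a point stabilizer.
- **Primitive groups** (Maróti, 2002). A primitive group of degree $d$ that does not contain $\mathrm{Alt}(d)$ has order less than $50d^{\sqrt d}$.

### 3.2 THE BURNSIDE PROCESS & ORBIT-JUMP MCMC

Let $c(g)$ be the number of cycles of $g$ on $V$, and let $f_O(g)$ be the number of assignments in the orbit $O$ that $g$ fixes. A Burnside step from $x$ draws an exactly uniform $g\in G_x$, and then a uniform assignment fixed by $g$. Its kernels on assignments and on orbits are
$$B_G(x,y)=\frac1{|G_x|}\sum_{g\in G_x\cap G_y}2^{-c(g)},\qquad P_G(O,O')=\mathbb E_{g\in G}\frac{f_O(g)f_{O'}(g)}{2^{c(g)}}.$$
Thus $P_G$ is symmetric and positive semidefinite, and $B_G$ is reversible for the weights $1/|\mathrm{Orb}(x)|$.

Let $\pi$ be a $G$-invariant distribution. *Orbit-jump MCMC with $k$ Burnside steps* (Holtzen et al., 2019, Algorithm 2) proposes $y\sim B_G^k(x,\cdot)$ and accepts with probability $\min\{1,\pi(\mathrm{Orb}(y))/\pi(\mathrm{Orb}(x))\}$. By reversibility, $\pi$ is stationary for every $k$. We start the chain in the support of $\pi$.

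**Definition 3.1.** $G$ *reaches* a set $\mathcal N$ of orbits in $t$ steps *at cost $\kappa$* if $P_G^t(O,\mathcal N)\ge e^{-\kappa}$ for every orbit $O$.

Increasing $t$ does not increase the cost, and costs add over direct products. If $K\le G$, then $B_G\ge B_K/[G:K]$ entrywise. So $G$ can imitate $t$ steps of $K$ at an extra cost of $t\ln[G:K]$.

For a wreath product, a step permutes the rows of each color $z$ uniformly, and each cycle independently receives a color from $P_H(z,\cdot)$. A uniform permutation of $j$ points has at most $1+\ln j$ cycles on average. If at most $u\le d$ colors are present, the expected number of cycles is therefore at most
$$\omega(u)=u\,(1+\ln(d/u)).$$
If in addition $H$ reaches $\mathcal N$ in one step at cost $\kappa$, Jensen's inequality gives
$$\Pr(\text{all new colors lie in }\mathcal N)\ge e^{-\kappa\,\omega(u)}.\tag{2}$$

## 4 THE SPREAD OF ONE BURNSIDE STEP

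In the pigeonhole model, each cycle can be sent into a prescribed fraction $e^{-s}$ of the holes at cost $s$. This section proves a substitute that holds for every group. First we decompose the group, and then we bound the trace of its Burnside process.

### 4.1 DECOMPOSING THE GROUP

**Definition 4.1.** A *cell* $W$ is the kernel of the homomorphism $\chi:H\wr\mathrm{Sym}(d)\to\{\pm1\}\times H/H'$ that records the sign of the row permutation and the product of the row components. Its index in $\widehat W$ is $J=2[H:H']$. Its *support* is the union of its rows.

We write $\mathrm{diag}(a)$ for the permutation that applies $a\in\mathrm{Sym}(R)$ to every row. The following potential will pay for passing to subgroups.

**Definition 4.2.** Let $G\trianglelefteq A\le\mathrm{Sym}(V)$. A partition of $V$ is *admissible* if $A$ permutes its parts, and each part is $G$-invariant and lies in one variable orbit of $A$. With $\sigma(x)=\ln(e+x)$, let $\Phi(G)$ be the maximum of $\sum_v\sigma(L(G^v))$ over admissible partitions, where $v$ runs over the parts.

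The partition into variable orbits shows that $\Phi(G)\ge\rho(G)$.

**Theorem 4.1.** *Let $b$ be a sufficiently large constant, and let $G\trianglelefteq A$. There is a chain $G=K_0\ge K_1\ge\dots\ge K_h$ of normal subgroups of $A$ of the following form. Each $K_j$ is the direct product of a group $G_j$ and cells permuted by $A$, with $G_0=G$. Stage $j<h$ has $m(G_j)>b$, and it replaces $G_j$ by a subgroup that is the product of $G_{j+1}$ and zero or more new cells. The last group is*
$$K_h=W_0\times W_1\times\dots\times W_r,$$
*where $W_0=G_h$ has $m(W_0)\le b$ and the other factors are cells.*

*A cell created at stage $j$ has* scale *$m=m(G_j)$, and we put $X=\ln m$ and $w=\ln X$. Each cell has a* charge *$\gamma$, and the following hold.*

1. *The stabilizer of the cell in $A$ induces a subgroup of $\widehat W\cdot\mathrm{diag}(\mathrm{Norm}(H))$.*
2. *$\exp(X^{1/4})\le d\le m$ and $w\ln J\le\gamma\le\min(M/100,\ d^{1/10})$.*
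3. *$\sum_{j<h}\ln\ln m(G_j)\cdot\ln[K_j:K_{j+1}]\le\Phi(W_0)+\sum_{i\ge1}\gamma_i$.*

The proof is in Appendix B.1. We fix $b$ from now on, large enough for all estimates below.

### 4.2 THE TRACE OF THE BURNSIDE PROCESS

**Theorem 4.2.** *There is a constant $\alpha\in(0,1)$ such that $\operatorname{tr}P_G\le N(G)^{1-\alpha}$ for every permutation group $G$.*

The proof is in Appendix B.2. A small trace means that one step spreads over many orbits, and so it often hits a sparse random set. Put $\theta_0=\alpha/8$.

**Lemma 4.1.** *There is a constant $C_0\ge1$ such that, whenever $\ln2\le s\le\theta_0L(G)$, the group $G$ reaches some set of at most $e^{-s}N(G)$ orbits in one step at cost $C_0s$.*

*Proof.* Write $N=N(G)$ and $P=P_G$. If $N$ is bounded, so is $|V|$, and the all-zero orbit works. Assume that $N$ is large.

Let $E$ be the set of orbits with $P(O,O)\ge N^{-\alpha/2}$, so that $|E|\le N^{1-\alpha/2}$. Positive semidefiniteness gives $P(O,O')\le N^{-\alpha/4}$ for all $O$ and all $O'\notin E$. Let $\mathcal N$ contain $E$, and contain each other orbit independently with probability $p=e^{-s}/3$. With probability at least $1/2$ we have $|\mathcal N|\le3pN$.

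Fix $O$. Either $P(O,E)\ge1/2$, or Chernoff's bound gives $P(O,\mathcal N)\ge p/4$ except with probability $\exp(-pN^{\alpha/4}/16)$. Since $p\ge N^{-\alpha/8}/3$, a union bound over $O$ finishes the proof. ∎

We also need a crude bound on the least cost $\kappa(G)$ at which $G$ reaches the all-zero orbit in one step.

**Lemma 4.2.** *$\kappa(G)=O(L(G)^3)$.*

The proof is in Appendix B.3.

## 5 MIXING TIME OF ORBIT-JUMP MCMC

### 5.1 A LOWER BOUND ON THE NUMBER OF STEPS

Let $\ln^{(k)}$ be the $k$-fold logarithm. Let $\log^*n$ be the least $k\ge1$ with $\ln^{(k)}n\le1$.

**Theorem 5.1.** *Suppose that $\lambda=\ln^{(k)}d\ge50$. On the binary pigeonhole model, orbit-jump MCMC with $k$ Burnside steps, started at the all-zero assignment, needs at least $\frac12N^{\lambda/5}$ iterations to come within total variation distance $1/4$ of its target. Hence, for each fixed $C$, a mixing time of at most $N^C$ requires $k\ge\log^*n-C'$, where $C'$ depends only on $C$.*

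*Proof.* Define $a_0=d$ and $a_{j+1}=3(\ln a_j)/\lambda$. We claim that $a_j\ge3\ln^{(j)}d/(2\lambda)$ for $j\le k$. Indeed, the claim for $j<k$ gives
$$\ln a_j\ge\ln^{(j+1)}d-\ln\lambda\ge\tfrac12\ln^{(j+1)}d,$$
which is the claim for $j+1$. In particular, all these $a_j$ are at least $3/2$.

Suppose that at most $d/a_j$ holes are occupied, with $n_z$ pigeons in hole $z$. Let $Y$ count the cycles of pigeons in the next Burnside step, and let $a=\lceil a_j\rceil$. The cycle generating function and Vandermonde's identity give
$$\mathbb E\,a^Y=\prod_{z:\,n_z>0}\binom{n_z+a-1}{n_z}\le\binom{3d}{d}\le8^d.$$
By Markov's inequality, more than $d/a_{j+1}$ holes are occupied after this step with probability at most $8^de^{-d\lambda/3}$.

Starting from zero, all $d$ holes are therefore occupied after $k$ steps with probability at most
$$k\,8^de^{-d\lambda/3}\le16^de^{-d\lambda/3}\le4^{-d\lambda/5}\le N^{-\lambda/5}.$$
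Every other proposal leaves the sampler at zero. After fewer than $\frac12N^{\lambda/5}$ iterations it is still there with probability more than $1/2$, whereas $\pi(0)=1/(d!+1)$. ∎

### 5.2 A MATCHING UPPER BOUND

**Theorem 5.2.** *There is a constant $C$ with the following property. Let $G$ be any permutation group on $n$ Boolean variables, with $N$ orbits, and let $k\ge C\log^*n$. Then*
$$B_G^k(x,y)\ge\frac{N^{-C}}{|\mathrm{Orb}(y)|}\qquad\text{for all }x,y.$$
*Consequently, for every $G$-invariant $\pi$, orbit-jump MCMC with $k$ Burnside steps is within total variation distance $\varepsilon$ of $\pi$ after $\lceil N^C\ln(1/\varepsilon)\rceil$ iterations.*

The iterated logarithm enters through wreath products with many rows, where we can run the argument of Section 2 backwards.

**Lemma 5.1.** *If $d\ge q^{1-\theta_0/2}$, then $\widehat W=H\wr\mathrm{Sym}(d)$ reaches the all-zero orbit in $O(\log^*q)$ steps at cost $O(L(\widehat W))$.*

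*Proof.* The bound $\binom{i+j}{i}\ge(1+j/i)^i$ gives $L(\widehat W)=\Omega(\mu(1+|\ln(d/q)|))$. Initially at most $\mu$ colors are present. If $q$ is bounded, one application of (2) suffices.

Otherwise put $a_0=1$, $a_1=100$ and $a_{j+1}=\min(\exp\sqrt{a_j},\ell^4)$. Stop on reaching $\ell^4$, which takes $O(\log^*q)$ terms. Suppose that at most $\mu/a_j$ colors are present. Apply Lemma 4.1 to $H$ with $s=\ln(qa_{j+1}/\mu)$, which is at most $\theta_0\ell$ for large $q$. By (2), one step leaves at most $\mu/a_{j+1}$ colors at cost
$$C_0\,s\,\omega(\mu/a_j)=O(L(\widehat W))\cdot\frac{(1+\ln a_j)(1+\ln a_{j+1})}{a_j}.$$
These costs sum to $O(L(\widehat W))$. By Lemma 4.2, a final step sends every row to zero at cost $\kappa(H)\,\omega(\mu/\ell^4)=O(L(\widehat W))$. ∎

When there are few rows, sending each row to zero separately is too expensive. We instead shrink the set of colors only until the rows begin to collide. The induction therefore needs target sets of intermediate size.

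**Definition 5.1.** $G$ is *$(t,C)$-steerable* if, for every $s\in[\theta_0L(G),L(G)]$, it reaches some set of at most $e^{-s}N(G)$ orbits in $t$ steps at cost $Cs$.

**Theorem 5.3.** *Every permutation group $G$ is $(O(\log^*m(G)),O(1))$-steerable.*

The proof is in Appendix B.4.

*Proof of Theorem 5.2.* Take $s=L(G)$ in Theorem 5.3. A single orbit is reached from everywhere in $t=O(\log^*n)$ steps with probability at least $N^{-C_1}$, for a constant $C_1$. By symmetry, every entry of $P_G^{2t}$ is at least $N^{-2C_1}$. The distribution $B_G^{2t}(0,\cdot)$ is $G$-invariant, so
$$B_G^{4t}(x,y)\ge B_G^{2t}(x,0)\,B_G^{2t}(0,y)\ge\frac{\delta}{|\mathrm{Orb}(y)|},\qquad\delta=N^{-4C_1}.$$
The same bound then holds for every $k\ge4t$. The sampler moves from $x$ to $y$ with probability at least
$$\frac{\delta}{|\mathrm{Orb}(y)|}\min\Big\{1,\frac{\pi(\mathrm{Orb}(y))}{\pi(\mathrm{Orb}(x))}\Big\}\ge\delta\,\pi(y).$$
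By Doeblin's argument, its distance from $\pi$ after $i$ iterations is at most $(1-\delta)^i$. ∎

The same argument with Lemma 4.2 gives a mixing time of $\exp(O(\ln^3N))$ for every $k\ge2$. For fixed $k\ge2$, the worst case is thus quasi-polynomial in $N$ but not polynomial.

## 6 RELATED WORK

**Lifted inference.** The closest work is Holtzen et al. (2019), who define the sampler and analyze it with an exact proposal. That analysis is an instance of Metropolized independent sampling (Liu, 1996). The binary pigeonhole model is an exchangeable decomposition, in the sense of Niepert and Van den Broeck (2014), of logarithmic width.

**The Burnside process.** Sharp convergence results are known for particular actions, notably that of the symmetric group (Diaconis, 2005; Diaconis and Zhong, 2020; Diaconis, Lin, and Ram, 2025). The general minorization constants that we know are $1/|G|$ (Chen, 2006), $1/\max_x|G_x|$ (Feng, 2025), and the reciprocal of the mean orbit size, here $N/2^n$ (see arXiv:2612.51183). These can be exponentially small even when $N=n+1$. Theorem 5.2 gives a constant of $N^{-O(1)}$ for every group of variable permutations, including the slowly mixing examples of Goldberg and Jerrum (2002).

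**Permutation groups.** Babai, Beals, and Takácsi-Nagy (1992) and Babai and Pyber (1994) relate the number of orbits on subsets to the structure of the group. Descending through block systems until a large alternating quotient appears is the method of Luks (1982) and Babai (2016). Lemma B.1 combines Babai's theorem with the classical commutator trick for producing 3-cycles. A related localization to rows is used by Hajiaghayi and JafariRaviz (2026). What Theorem 4.1 adds is a bound on the index in terms of quantities that the Burnside process can pay for.

## 7 CONCLUSION & FUTURE WORK

We showed that $\Theta(\log^*n)$ Burnside steps per proposal are necessary and sufficient for orbit-jump MCMC to mix in time polynomial in the number of orbits. We have not determined the leading constant in the number of steps, or the best exponents in Theorems 4.2 and 5.2. Our proofs also cover only permutations of variables, and symmetries that permute values remain to be treated.

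## A Notation

| Symbol | Meaning |
|---|---|
| $N(G)$, $L(G)$ | Number of orbits of assignments, and its logarithm |
| $\rho(G)$, $m(G)$ | Number of variable orbits, and the size of the largest |
| $B_G$, $P_G$ | Burnside kernel on assignments, and on orbits |
| $\kappa(G)$ | Cost of reaching the all-zero orbit in one step |
| $\Phi(G)$, $\sigma(x)$ | Potential of Definition 4.2, and $\ln(e+x)$ |
| $\widehat W$, $W$, $J$ | Wreath product $H\wr\mathrm{Sym}(d)$, its cell, and $[\widehat W:W]$ |
| $R$, $q$, $\ell$ | A row, the number $N(H)$ of colors, and $\ln q$ |
| $\mu$, $M$ | $\min(d,q)$ and $q\ln(1+d/q)$ |
| $m$, $X$, $w$, $\gamma$ | Scale of a cell, $\ln m$, $\ln\ln m$, and its charge |

## B Proofs

### B.1 Proof of Theorem 4.1

First we show how a giant homomorphism produces a cell. Next we find cells in any group whose potential cannot be increased cheaply. Finally we bound the index lost by splitting these cells off.

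**Lemma B.1.** *Let $\varphi:G\to\mathrm{Sym}(d)$ be giant, with $d\ge20+2\log_2m(G)$. Suppose that $\mathrm{Alt}(d)\cap\varphi(G_p)$ has index less than $\binom d2$ in $\mathrm{Alt}(d)$ for every variable $p$. Then $G$ contains a cell $W$ whose support is the set of affected variables and whose rows are permuted according to $\varphi$.*

*The cell is determined by $G$ and $\ker\varphi$. A permutation normalizing these two groups acts on the support as an element of $\widehat W\cdot\mathrm{diag}(\mathrm{Norm}(H))$. Moreover, $W$ is perfect, and no proper normal subgroup of $W$ maps onto $\mathrm{Alt}(d)$.*

*Proof.* By the small index theorem, for each affected $p$ the group $\mathrm{Alt}(d)\cap\varphi(G_p)$ is the stabilizer of a unique $i$. Put $p$ in row $R_i$. Then $gR_i=R_{\varphi(g)i}$.

A *swap* is an involution that exchanges two rows and fixes all other variables. Call swaps $\tau,\tau'$ equivalent if $\tau\tau'\in G$. This is an equivalence relation. Each class is closed under conjugation by its own members, because $(\tau\tau'\tau)\tau'=(\tau\tau')^2$. Call a class *full* if it has a swap on every pair of rows.

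*A full class exists.* Write $\{1,\dots,d\}=I\cup I'$ with $I\cap I'=\{1\}$ and $|I|,|I'|\ge d/2$. The map $\varphi^{-1}(\mathrm{Alt}(I))\to\mathrm{Alt}(I)$ affects no variable outside the rows in $I$. By Babai's theorem, for each $i\in I\setminus\{1\}$ some $g\in G$ supported on those rows maps $R_1$ to $R_i$. Choose $g'$ similarly for $j\in I'\setminus\{1\}$.

The commutator $gg'g^{-1}g'^{-1}$ is the product of the 3-cycles $(p\ \ gp\ \ g'p)$ over $p\in R_1$. So the swaps $p\leftrightarrow gp$ and $p\leftrightarrow g'p$ are equivalent. One class therefore joins $R_1$ to every other row, and by conjugation it is full.

*It is unique.* Let $\mathcal T,\mathcal T'$ be full, and let $\tau\in\mathcal T'$ exchange, say, rows 1 and 2. Choose $\tau'\in\mathcal T'$ on rows 3 and 4. The element $\tau\tau'\in G$ commutes with a member of $\mathcal T$ on rows 5 and 6, so conjugation by it preserves $\mathcal T$. For $\beta\in\mathcal T$ on rows 1 and 5, this gives $\tau\beta\tau\in\mathcal T$. Hence $\tau=\beta(\tau\beta\tau)\beta\in\mathcal T$.

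*The cell.* Identify each row with $R=R_1$ through a member of $\mathcal T$. These swaps generate a copy of $\mathrm{Sym}(d)$ that preserves $\mathcal T$. So the set $H$ of those $h$ for which the swap $(p,i)\leftrightarrow(hp,j)$ lies in $\mathcal T$ does not depend on $i\ne j$. Conjugating one such swap by another shows that $H$ is a group.

Products of an even number of members of $\mathcal T$ lie in $G$ and in $\ker\chi$. They include $\mathrm{Alt}(d)$ and the elements acting as $(h,h^{-1})$ on two rows, and these generate $\ker\chi$. So the even products form a cell $W\le G$.

A permutation normalizing $G$ and $\ker\varphi$ permutes the rows and preserves $\mathcal T$. Its row components therefore satisfy $a_jHa_i^{-1}=H$ for $i\ne j$. It follows that they normalize $H$ and agree modulo $H$.

Finally, $W$ is generated by the products of two members of $\mathcal T$ that share exactly one row. Each such product lies in a copy of $\mathrm{Alt}(d)$ in $W$, so $W$ is perfect. Modulo a normal subgroup mapping onto $\mathrm{Alt}(d)$, a generator can be conjugated to any three rows. Any two generators then commute in the quotient, which is therefore trivial. ∎

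Now fix $m>b$, and put $X=\ln m$, $w=\ln X$ and $Z=\exp(w^5)$. Call $G\trianglelefteq A$ *reduced* if
$$\Phi(K)\le\Phi(G)+w\ln[G:K]+X^2\quad\text{for every }K\trianglelefteq A\text{ with }K\le G.$$

For an $A$-invariant set $S$, let $\Phi^S$ be the contribution to $\Phi$ of the parts in $S$. It is additive in $S$, and it does not decrease on passing to a subgroup. Since $\sigma$ is subadditive, $m(G)\le m$ implies $\Phi^S(G)\le2X\rho(G^S)$. If $G$ is also reduced, then for all $K$ as above,
$$\rho(K^S)\le\Phi^S(K)\le2X\rho(G^S)+X^2+w\ln[G:K].\tag{3}$$

**Lemma B.2.** *Let $G\trianglelefteq A$ be reduced, with $m(G)\le m$, and let $X^{10}\le d_0\le\exp(X^{1/4})$. Let $\Delta$ be a variable orbit of $G$ with $|\Delta|>d_0^{10w}$, contained in the variable orbit $\mathcal O$ of $A$.*

*There is an $A$-invariant partition of $\mathcal O$ into $\nu$* nodes*, dividing $\Delta$ into at most $d_0^{10w}$ of them, with the following property. The subgroup $G^\circ\le G$ that preserves every node contains cells $W_1,\dots,W_r$ with disjoint supports and $d\ge d_0$ rows. These are permuted transitively by $A$, and each node lies in one support.*

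*Let $\tilde A\trianglerighteq H$ be the group induced on a row $R$ by its stabilizer in $A$. Then:*

1. *$|R|\le m$ and $\rho(H)\le X^2$.*
2. *With $\tilde A$ as the ambient group, $\Phi(Y)\le w\ln[\tilde A:Y]+2w\ln d$ for all $Y\trianglelefteq\tilde A$.*
3. *If $G=A$, then every $Y\trianglelefteq A$ with $\rho(Y)<d_0$ contains all the $W_i$.*

*Proof. Choosing the nodes.* Take a maximal chain of $A$-invariant partitions of $\mathcal O$, from the variable orbits of $G$ down to singletons. The stabilizer in $A$ of a part acts primitively on its children in the next level. Say that level $j$ divides $\Delta$ into $u_j$ parts. Apply (3) to the kernel of $G$ on this level. If $u_j\ge d_0$, then for each part $v$, with stabilizer $A_v$, we obtain
$$\sigma(L(A_v^v))\le w\ln u_j+1.\tag{4}$$

The nodes are the parts of the first level whose parts have at least $d_0$ children, or the singletons if there is no such level. Suppose that $\Delta$ contains more than $d_0^{10w}$ nodes. Then there are earlier levels $j<j'$ with $d_0\le u_j<d_0^2$ and $d_0^{3w}\le u_{j'}/u_j<d_0^{3w+1}$. Parts of level $j'$ have size at least $d_0^{3w}$. So (1) gives $L(A_v^v)\ge d_0^{3w}\ln2$ at level $j$, which contradicts (4).

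Thus $\Delta$ contains at most $d_0^{10w}$ nodes. In particular the nodes are not singletons, and each has $d\ge d_0$ children. Also
$$\ln[G:G^\circ]\le10wX^{1/4}\nu\le X\nu/w.\tag{5}$$

*The action on children is giant.* On the children of a node, $G^\circ$ induces a normal subgroup of a primitive group. If this action is not giant, its order is less than $50d^{\sqrt d}$. Then (3), applied to the kernel on all children, gives $\nu d\le2X^2\nu+w\nu\ln(50d^{\sqrt d})$. This is false for $d\ge X^{10}$.

*Finding the cells.* Among these giant actions of $G^\circ$, choose $\varphi_1,\dots,\varphi_r$ to represent the distinct kernels. The group $A$ permutes the kernels transitively. Let $K$ be their intersection.

For $i\ne j$, the group $\varphi_i(\ker\varphi_j)$ is nontrivial and normal in $\varphi_i(G^\circ)$, so it contains $\mathrm{Alt}(d)$. Taking iterated commutators shows that $G^\circ/K$ contains $\mathrm{Alt}(d)^r$. Hence the $G^\circ$-orbit of a variable $p$ splits into at least $\prod_in_i(p)$ variable orbits of $K$, where
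$$n_i(p)=[\mathrm{Alt}(d):\mathrm{Alt}(d)\cap\varphi_i(G_p^\circ)].$$
Each $n_i(p)$ is either 1 or at least $d$.

Let $S\supseteq\mathcal O$ be the set of variables affected by some $\varphi_i$. Let $\rho_S\ge\nu$ be the number of variable orbits of $G^\circ$ in $S$. From (3) and (5) we get $d\rho_S\le2X^2\rho_S+wrdX$, so $\rho_S\le2wXr$. Substituting this back gives, for every $K_*\trianglelefteq A$ contained in $K$,
$$\rho(K_*^S)\le\Phi^S(K_*)\le2wrd\ln d+w\ln[K:K_*].\tag{6}$$

Suppose that $\prod_in_i(p)\ge\binom d2$ for some $p$. By transitivity, every $\varphi_i$ affects such a variable. If $j$ of the $\varphi_i$ affect it, the product is at least $jd^2/3$. So $\rho(K^S)\ge rd^2/3$, contradicting (6).

Each variable of $S$ is therefore affected by exactly one $\varphi_i$, and Lemma B.1 supplies cells with disjoint supports. The action on the children of a node affects every variable of that node, so each node lies in one support.

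*Item 1.* We have $|R|\le(\rho_S/r)m/d\le m$. An element of $K$ permutes the variable orbits of $H$ in the same way in all rows of a cell. So the subgroup $K_*$ that preserves all these sets has index at most $(\rho(H)!)^r$ in $K$. Now (6) gives $d\rho(H)\le2wd\ln d+wX\rho(H)$, and hence $\rho(H)\le4wX\le X^2$.

*Item 2.* Transport $Y$ to all $rd$ rows using $A$. Let $K_*$ consist of the elements of $K$ whose restriction to each row lies in the copy of $Y$. Its index in $K$ is at most $[\tilde A:Y]^{rd}$. Transporting an admissible partition for $Y$ gives $\Phi^S(K_*)\ge rd\,\Phi(Y)$. Now apply (6).

*Item 3.* Let $v$ be a node defining $\varphi_i$. Its stabilizer $Y_v$ is normal in $A_v$, so its action on the children is trivial or giant. A trivial action would give $\rho(Y)\ge d$, so the action is giant.

The group $G/G^\circ$ embeds in an iterated wreath product of symmetric groups of degree less than $d_0$, and so it has no section $\mathrm{Alt}(d)$. Thus $\varphi_i$ is giant on $Y\cap G^\circ$ as well. Then $[Y\cap G^\circ,W_i]\le Y\cap W_i$ maps onto $\mathrm{Alt}(d)$, and Lemma B.1 gives $W_i\le Y$. ∎

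By Lemma B.1, the stabilizer of such a cell in $A$ induces a subgroup of $\widehat W\cdot\mathrm{diag}(\tilde A)$. The index of $W$ in the latter group is $\tilde J=2[\tilde A:H']\ge J$. The next lemma bounds this index.

**Lemma B.3.** *Let $A$ act on at most $m$ variables, with $\Phi(K)\le w\ln[A:K]+X^2$ for all $K\trianglelefteq A$. If $Y\trianglelefteq A$ and $\rho(Y)\le X^2$, then $\ln[A:Y']\le Z$.*

*Proof.* The hypothesis makes $A$ reduced in itself. Taking preimages shows that it passes to the restriction of $A$ to any invariant set. Put $u=X^{100w}$. If $m(A)\le u$, there are at most $X^2u$ variables, so $\ln|A|\le F_0:=X^3u$.

Otherwise apply Lemma B.2 with $G=A$ and $d_0=X^{10}$. It gives $r\le u$ cells. They are perfect and lie in $Y$, so they lie in $Y'$. If $U$ is the complement of their supports, then
$$[A:Y']\le[A^U:(Y^U)']\cdot r!\cdot(2[\tilde A:H'])^r.$$
Repeat this on $U$. There are at most $X^2$ repetitions, since each removes a variable orbit. By items 1 and 2, every pair $(\tilde A,H)$ that arises again satisfies the hypotheses of the present lemma.

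To bound the depth of this recursion, suppose that $L(A^\Delta)\le\Lambda$ for all variable orbits $\Delta$. Let $\Gamma$ be a variable orbit of $\tilde A$, and put $\Lambda'=L(\tilde A^\Gamma)$. Item 2 gives $\Lambda'\le d^{2w}$. If $\Lambda'>2X$, then (1) gives $\Lambda\ge d\Lambda'/2\ge(\Lambda')^{1+1/(3w)}$. Hence
$$\Lambda'\le\max\{2X,\ \Lambda^{1-1/(4w)}\}.$$
Once $\Lambda\le2X$, inequality (1) gives $|\Gamma|\le3X$, and the next level is in the base case.

We start with $\Lambda\le m$, so the depth is at most $4w^2+2$. Each level replaces a bound $F\ge F_0$ by $F_0+X^2u(X+1+F)\le3X^2uF$. Since $\ln u=100w^2$, the final bound is $\exp(O(w^4))\le Z$. ∎

*Proof of Theorem 4.1.* At stage $j$, restrict $A$ to the domain of $G_j$ and put $m=m(G_j)$. Stop if $m\le b$. If $G_j$ is not reduced, let $G_{j+1}$ be a subgroup that witnesses this. Then $\Phi$ increases by at least $w$ times the logarithm of the index.

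If $G_j$ is reduced, apply Lemma B.2 to a largest variable orbit, with $d_0=\exp(X^{1/4})$. Let $S$ be the union of the supports of the $r$ new cells, and let $G_{j+1}$ be the pointwise stabilizer of $S$ in $G^\circ$, acting on the remaining variables. The index at this stage is at most $[G_j:G^\circ]\tilde J^r$, and $\Phi$ drops by at most $\Phi^S(G_j)$.

A cell has $\rho(H)$ variable orbits. It therefore meets at most $\rho(H)$ nodes and at most $\rho(H)$ parts of an admissible partition. So $\nu\le r\rho(H)$, and subadditivity of $\sigma$ gives $\Phi^S(G_j)\le r\rho(H)\sigma(L(W))$. Define the charge of each new cell as
$$\gamma=\rho(H)\big(10w^2X^{1/4}+\sigma(L(W))\big)+w\ln\tilde J.$$
By (5), the charges cover both the weighted logarithm of the index and the drop in $\Phi$. The process terminates because $|G_j|$ decreases, and telescoping gives item 3. Item 1 follows from Lemma B.1.

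It remains to bound $\gamma$. Lemma B.3 gives $\ln\tilde J\le Z+1$. Since $\rho(H)\le X^2$ and $L(W)\le m^2$, we get $\gamma\le Z^2\le d^{1/10}$. If $q\ge Z^3$, then $M\ge Z^3\ln2\ge100\gamma$.

If $q<Z^3$, use the bounds $\rho(H)\le|R|<q$, $\ln\tilde J\le q\ln q$, and $L(W)\le q\ln(d+1)+\ln\tilde J\le Z^4$. They give $\gamma\le qX^{1/3}$. The support contains a node, so $dq\ge m/d_0^{10w}$. Hence $\ln(d/q)\ge X/2$ and $M\ge qX/2\ge100\gamma$. ∎

### B.2 Proof of Theorem 4.2

The induction needs a version of the trace for cosets. For $a\in\mathrm{Norm}(G)$, define
$$T(G,a)=\mathbb E_{g\in aG}\sum_O\frac{f_O(g)^2}{2^{c(g)}},\qquad D(G)=L(G)-\ln\max_aT(G,a).$$
Then $T(G,1)=\operatorname{tr}P_G\ge1$. The sum over $O$ equals $2^{c(g)}$ times the probability that two independent uniform assignments fixed by $g$ share an orbit.

Counting fixed points shows that $\mathbb E_{g\in aG}f_O(g)$ is 1 if $aO=O$ and 0 otherwise. In particular,
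$$\mathbb E_{g\in aG}2^{c(g)}=\#\{O:aO=O\}\le N(G).\tag{7}$$

We cite two inequalities.

- **Littlewood–Offord** (Erdős, 1945). A uniform subset sum of $c$ positive numbers takes any one value with probability at most $\eta(c):=\min(1/2,c^{-1/2})$.
- **Lebedev–Milin** (Duren, 1983, Section 5.1). For a uniform angle $\vartheta$ and geometrically decaying complex numbers $z_j$, we have $\mathbb E\,\big|\exp\sum_{j\ge1}z_je^{ij\vartheta}\big|^2\le\exp\sum_jj|z_j|^2$.

The first inequality, applied to the weight, gives $T(G,a)\le N(G)/2$. So $D(G)\ge\ln2$ whenever $V$ is nonempty.

**Lemma B.4.** *If $G\trianglelefteq A$ and $a\in A$, then $T(G,a)\le N(G)e^{-\Phi(G)/20}$.*

*Proof.* Take an optimal admissible partition. For a part $v$, put $\Lambda_v=L(G^v)$ and $\beta_v=\min(1/2,2\Lambda_v^{-1/2})$. Then $\ln(1/\beta_v)\ge\sigma(\Lambda_v)/5$. Let $c_v(g)$ count the cycles of $g$ in $v$. We claim that for any set $F$ of parts fixed by $a$,
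$$\mathbb E_{g\in aG}\Big[2^{c(g)}\prod_{v\in F}\eta(c_v(g))\Big]\le N(G)\prod_{v\in F}\beta_v.\tag{8}$$

For parts with $\beta_v=1/2$, use $\eta\le1/2$. For the others, use $\eta(c)\le\Lambda_v^{-1/2}+2^{\Lambda_v-c}$ and expand the product. Consider the term that takes the second summand on the parts in a set $E$, and let $U$ be the complement of their union. By (7),
$$\mathbb E\,2^{c(g|_U)}\le N(G^U)\le N(G)\prod_{v\in E}e^{-\Lambda_v}.$$
Since $(2/e)^\Lambda\le\Lambda^{-1/2}$, summing over $E$ proves (8).

Given $g$, the weights on the parts fixed by $a$ are independent orbit invariants. So (8) gives $T(G,a)\le N(G)\prod_{av=v}\beta_v$.

By (7), $T(G,a)$ is also at most the number of orbits whose weights are constant along each $a$-cycle of parts. Count these orbits by averaging over $g\in G$, and condition on the weight of one part in each cycle. Inequality (8) for the identity coset then bounds their number by $N(G)\prod_{av\ne v}\beta_v^{1/2}$.

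The geometric mean of the two bounds is at most $N(G)\prod_v\beta_v^{1/4}$. ∎

**Lemma B.5.** *Let $d$ be larger than a suitable constant. Put $y=\ln(q/d)$ and*
$$\widehat D=L(\widehat W)-\ln\max_{a\in\mathrm{Norm}(H)}T(\widehat W,\mathrm{diag}(a)).$$
*Then $\widehat D\ge M/5$. If $y\ge0$, then also $\widehat D\ge d\,(\min\{D(H),y/2\}-2)$.*

*Proof.* Fix $a$, and let $\tau=qe^{-D(H)}\le q/2$. A uniform element of $\mathrm{diag}(a)\widehat W$ permutes the rows uniformly. The return maps of its cycles are independent, and that of a $j$-cycle is uniform in $a^jH$. For colors $z,z'$, put
$$P_j(z,z')=\mathbb E_{g\in a^jH}\,f_z(g)f_{z'}(g)2^{-c(g)}.$$
This matrix is positive semidefinite, with trace at most $\tau$. Row $z$ sums to 1 if $a^jz=z$ and to 0 otherwise. Let $q_j$ be the number of colors fixed by $a^j$.

Give each $a$-cycle of colors an independent uniform angle, and write $\vartheta_z$ for the angle of $z$. For $0<\xi<1$, define
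$$Q_j=\sum_{z,z'}P_j(z,z')e^{ij(\vartheta_z-\vartheta_{z'})}\in[0,q],\qquad \sum_{d'\ge0}E_{d'}\xi^{d'}=\exp\sum_{j\ge1}\frac{Q_j\xi^j}{j}.$$
Assignments in one orbit have the same number of rows in each $a$-cycle of colors. Fourier inversion and the cycle index of $\mathrm{Sym}(d)$ therefore give $T(\widehat W,\mathrm{diag}(a))\le\mathbb E\,E_d$.

Let $F(\xi)$ be the expectation of the series. Its coefficients are nonnegative and satisfy $dE_d=\sum_jQ_jE_{d-j}$. Hence
$$T(\widehat W,\mathrm{diag}(a))\le\min(1,q/d)\,\xi^{-d}F(\xi).\tag{9}$$

To bound $F$, order the colors so that those moved by $a$ come first. For a color $z$ fixed by $a$, let $p_{j,z}=\sum_{z'<z}P_j(z,z')\le1$. Let $p_j$ be the sum of $p_{j,z}$ over these colors, so that $p_j\ge(q_1-\tau)/2$. Then
$$Q_j\le q_j-2p_j+\sum_{az=z}2\operatorname{Re}\big(\zeta_{j,z}e^{ij\vartheta_z}\big),$$
where $\zeta_{j,z}$ depends only on earlier angles and $|\zeta_{j,z}|\le p_{j,z}$. Integrate the angles in reverse order, using the Lebedev–Milin inequality and $p_{j,z}^2\le p_{j,z}$. This gives
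$$\ln F(\xi)\le\sum_j\frac{\xi^j(q_j-2p_j)+\xi^{2j}p_j}{j}\le\sum_j\frac{\xi^j(q_j-q_1+\tau)+\xi^{2j}(q_1-\tau)/2}{j}.$$
There are at most $(q-q_1)/2$ nontrivial $a$-cycles of colors. Each contributes at most $-\ln(1-\xi^2)$ to $\sum_j\xi^j(q_j-q_1)/j$. Therefore
$$F(\xi)\le(1-\xi)^{-\tau}(1-\xi^2)^{-(q-\tau)/2}.\tag{10}$$

For the first claim, take $\xi=d/(d+q)$. Since $\tau\le q/2$, inequality (10) gives $F(\xi)\le(1-\xi)^{-q}e^{-M/4}$. We also have
$$N(\widehat W)=\frac q{d+q}\binom{d+q}d,\qquad\binom{d+q}d\xi^d(1-\xi)^q\ge\frac1{\sqrt{8\mu}}.$$
So (9) yields $e^{-\widehat D}\le2\sqrt{8\mu}\,e^{-M/4}$. This is at most $e^{-M/5}$, because $\mu\le2M$ and $M\ge\ln d$ is large.

For the second claim, take $\xi=\frac12\min(d/\tau,\sqrt{d/q})\le\frac12$. Then $F(\xi)\le e^d$, so (9) is at most $\big(e^2\max(\tau/d,\sqrt{q/d})\big)^d$. Compare this with $N(\widehat W)\ge e^{dy}$. ∎

We record what these lemmas say about the decomposition in Theorem 4.1. Write $L_i=L(W_i)$ and $I=[G:K_h]$. Since traces are at least 1, we have $\Phi(W_0)\le20L_0$, and $L_i\ge M_i/5\ge20\gamma_i$ for each cell. With $\ln\ln b\ge80$, item 3 gives
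$$\ln I\le\frac{\Phi(W_0)}{80}+\sum_{i\ge1}\gamma_i,\qquad L(G)\ge\frac34L_0+\sum_{i\ge1}(L_i-\gamma_i)\ge\frac12\sum_{i\ge0}L_i.\tag{11}$$

*Proof of Theorem 4.2.* Let $C_2=2400b$. We show by induction on $|V|$ that
$$L(G)\le C_2\max\{1/10,\ D(G)-3\}.\tag{12}$$
As $D(G)\ge\ln2$, this gives the theorem with $\alpha=1/C_2$.

Decompose $G$ with $A=\mathrm{Norm}(G)$. Each orbit of $G$ is a union of at most $I$ orbits of $K_h$. By Cauchy–Schwarz, $T(G,a)\le I\max_{a'\in A}T(K_h,a')$. Moreover, $T(K_h,a')$ is the product of $T(W_0,a')$ and one factor $T(W_i,a'^j)$ for each $a'$-cycle of cells, where $j$ is the length of the cycle.

For a cell, $T(W,a)\le J\,T(\widehat W,a)$, because $aW$ is a $1/J$ fraction of $a\widehat W$ and the orbits of $\widehat W$ are coarser. Also $L(W)\ge L(\widehat W)$. Combining these facts with Lemma B.4 and (11) gives
$$D(G)\ge\frac{\Phi(W_0)}{40}+\sum_{i\ge1}(\widehat D_i-3\gamma_i).\tag{13}$$

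For a cell, put $E=\widehat D-3\gamma-3$. Then $E\ge\widehat D-M/25\ge4M/25$. We claim that $L(W)\le C_2E$. We use (1) and $L(W)\le L(\widehat W)+\gamma$ in three cases.

- If $y\le20$, then $L(W)\le33M\le C_2E$.
- If $y>20$ and $D(H)\ge y/2$, then $E\ge d(y/2-3)$ and $L(W)\le d(y+3)\le4E$.
- If $y>20$ and $D(H)<y/2$, then $E\ge d\max\{1/10,D(H)-3\}$. Also $L(W)\le d(y+3)\le dL(H)$, and the claim follows from (12) for $H$.

Finally, $L_0\le b\rho(W_0)\le b\,\Phi(W_0)$. If there is at least one cell, summing over the factors and using (13) gives $L(G)\le C_2(D(G)-3)$. If there is none, then $L(G)\le40bD(G)$, which also implies (12). ∎

### B.3 Proof of Lemma 4.2

Let $\bar c(G)$ be the maximum of $\mathbb E_{g\in aG_x}c(g)$ over assignments $x$ and elements $a\in\mathrm{Norm}(G)$ that fix $x$. Jensen's inequality gives $\kappa(G)\le\bar c(G)$. We show by induction on $|V|$ that $\bar c(G)\le C_3L(G)^3$ for a large constant $C_3$.

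Decompose $G$ with $A=\mathrm{Norm}(G)$, and split $aG_x$ into cosets of $(K_h)_x$. On a cycle of cells, count cycles through the return map to one cell. By (11), it suffices to bound the contribution of each factor by $C_3L_i^3/8$. For $W_0$ this holds because it acts on at most $2bL_0$ variables, and $L_0\ge\ln2$ unless it acts on none.

In a cell, the row permutations induced by $W_x$ include the alternating group on each color class. A uniform element of a coset of $\mathrm{Alt}(j)$ has at most $2(1+\ln j)$ cycles on average. So the expected number of cycles of rows is at most $2\mu(1+\ln d)$.

The group $W_x$ also contains the product of the row stabilizers in $H'$. After conditioning on a coset of this product, each cycle of rows contributes at most $\bar c(H')$. The cell therefore contributes at most
$$2\mu(1+\ln d)\,\bar c(H').$$

If $d\ge q$, then $\bar c(H')\le|R|<q$, and the contribution is $O(M^3)=O(L(W)^3)$. If $d<q$, then (1) gives $L(W)\ge d\max(\ln2,\ell-\ln d)$. Hence $L(H')\le\ell+d^{1/10}\le L(W)/\sqrt d$. By induction, the contribution is at most $2(1+\ln d)d^{-1/2}C_3L(W)^3\le C_3L(W)^3/8$. ∎

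### B.4 Proof of Theorem 5.3

First we show that a cell can imitate a full wreath product by holding two rows at zero. Then we bound the number of steps, the cost for each cell, and the cost for the whole group.

**Lemma B.6.** *Suppose that $H\wr\mathrm{Sym}(d-2)$ reaches $\mathcal N$ in $t\ge1$ steps at cost $\kappa$. Then the cell $W$ on $d$ rows reaches a set of at most $|\mathcal N|$ orbits in $t+1$ steps at cost*
$$\kappa+2\kappa(H')+O\big(t(\ln d+\ell+\ln J)\big).$$

*Proof.* The product of the cell on the first $d-2$ rows with $H'\times H'$ has index at most $d^2J^2$ in $W$. Imitate one step of this subgroup to set the last two rows to zero.

Afterwards imitate the stabilizer of this pair of rows, which has index $\binom d2$. The group $H\wr\mathrm{Sym}(2)$ fixes two zero rows, and $\chi$ is surjective on it. So a uniform stabilizer element restricts to a uniform stabilizer element of $H\wr\mathrm{Sym}(d-2)$.

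Given this restriction, the component on the last two rows is uniform in a coset of $\ker\chi$ in $H\wr\mathrm{Sym}(2)$. That kernel has at most $Jq^2$ orbits. By (7) and Jensen's inequality, the two rows stay zero with probability at least $1/(Jq^2)$.

Surjectivity of $\chi$ also shows that each orbit in $\mathcal N$, extended by two zero rows, lies in one orbit of $W$. ∎

We now define $t(G)$ and $C(G)\ge C_0$ by recursion on $m(G)$, so that $G$ is $(t(G),C(G))$-steerable. Decompose $G$ by Theorem 4.1. For a cell put $d'=d-2$, and distinguish three kinds.

- It is *crowded* if $d'\ge q^{1-\theta_0/2}$. Then $q\le d^2$. We let $t(W)=O(\log^*q)$ be one more than the time in Lemma 5.1.
- It is *heavy* if $\ell>X^5$. We recurse on the subgroup $W^\circ$ that preserves every row, and let $t(W)=t(W^\circ)$.
- Otherwise it is *sparse*. We recurse on $H$, and let $t(W)=t(H)+2$.

Let $t(W_0)=1$ and $t(G)=\max_it(W_i)$. The recursion is well founded because $m(W^\circ)=m(H)\le m/d$.

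**The number of steps.** Follow the non-crowded cells along one branch of the recursion. Their scales at least halve each time. By (1), every non-crowded cell has $L(W)\ge d/2$.

After a sparse cell with parameter $X$, inequality (11) shows that the next cell has $L\le2X^5$. If that cell is not crowded, it has at most $4X^5$ rows. By item 2 of Theorem 4.1, its own parameter is then at most $(6\ln X)^4$. A branch thus contains $O(\log^*m(G))$ sparse cells, and along it
$$\sum_{\text{non-crowded}}X^{-3}+\sum_{\text{sparse}}X^{-1/5}=O(1).\tag{14}$$
It follows that $t(G)=O(\log^*m(G))$. Likewise, a cell of scale $m$ has $t(W)=O(\log^*m)=O(w)$.

**Crowded cells.** Apply Lemmas 5.1 and B.6 to reach a single orbit. We check that the overhead in Lemma B.6 is $O(M)$.

- We have $\ell\le2\ln d$, $t=O(\sqrt\mu)$ and $M=\Omega(\sqrt\mu\ln d)$. So $t(\ln d+\ell)=O(M)$.
- We have $t\ln J=O(\gamma)=O(M)$.
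- If $q\le d$, then $\kappa(H')\le|R|<\mu$. Otherwise Lemma 4.2 gives $\kappa(H')=O((\ell+d^{1/10})^3)=O(\mu)$.

The total cost is $O(L(W))$, so we may take $C(W)=O(1)$.

**Heavy cells.** Here $\ln[W:W^\circ]\le dX$, while $L(W)\ge dX^5/2$ by (1). Given $s\in[\theta_0L(W),L(W)]$, steer $W^\circ$ with parameter $s+L(W^\circ)-L(W)$. The cost for $W$ is at most $C(W^\circ)(s+dX)+t(W)dX$. We may therefore take
$$C(W)=C(W^\circ)\big(1+O(X^{-3})\big).$$

**Sparse cells.** Here $X^{1/4}/2\le\ell\le X^5$ and $L(W)\ge d'(\ell-\ln d')\ge\theta_0d'\ell/2$. Given $s\in[\theta_0L(W),L(W)]$, put
$$s'=\min(\ell,\ s/d'+5\ln\ell),\qquad u=e^{\ell-s'}.$$
The group $H$ reaches a set $\mathcal N$ of at most $u$ colors in $t(H)$ steps at cost $C(H)s'$. This follows from steerability if $s'\ge\theta_0\ell$, and from Lemma 4.1 otherwise.

For a nonnegative function $\psi$ on colors, one step of $H\wr\mathrm{Sym}(d')$ from row colors $(z_i)$ to $(z_i')$ satisfies
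$$\mathbb E\prod_i\psi(z_i')\ge\prod_i(P_H\psi)(z_i).$$
Indeed, a $j$-cycle contributes $\mathbb E\,\psi^j\ge(\mathbb E\,\psi)^j$. Iterating this inequality shows that all rows reach $\mathcal N$ in $t(H)$ steps at cost $d'C(H)s'$.

If $u\ge d'/\ell^4$, then $u>1$, so $s'=s/d'+5\ln\ell$. The number of resulting orbits is at most
$$\big(e(u+d')/d'\big)^{d'}\le(\ell^5u/d')^{d'}=e^{d'(\ell-\ln d')-s}\le e^{-s}N(W).$$
If $u<d'/\ell^4$, one more step reaches the all-zero orbit at cost $\kappa(H)\,\omega(d'/\ell^4)=O(d)$, by (2) with $d'$ rows.

The overhead in Lemma B.6 is also $O(d)$, since $\ell\le X^5$, $\ln J\le d^{1/10}$ and $t=O(w)$. The total cost is at most $C(H)(s+5d\ln\ell)+O(d)$. As $s=\Omega(d\ell)$, we may take
$$C(W)=C(H)\big(1+O(X^{-1/5})\big).$$

**The whole group.** Let $s=\theta L(G)$ with $\theta_0\le\theta\le1$. Send $W_0$ to zero at cost $O(L_0)$. Steer each cell $W_i$ with parameter
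$$s_i=\theta(L_i-\gamma_i)+\gamma_i\in[\theta_0L_i,L_i].$$
By (11), the product of the target sets has at most
$$\exp\Big((1-\theta)\sum_{i\ge1}(L_i-\gamma_i)\Big)\le e^{-s}N(G)$$
orbits.

Now pass back up the chain of Theorem 4.1. At stage $j$, the factors contained in $G_j$ need only $O(\log^*m(G_j))=O(\ln\ln m(G_j))$ steps. So $G_j$ has to imitate its subgroup for only that many steps, and any earlier steps are free. By item 3, the extra costs over all stages sum to $O(\Phi(W_0)+\sum_i\gamma_i)$.

Since $\Phi(W_0)\le20L_0$ and $\theta\ge\theta_0$, the total cost is at most
$$O(\theta L_0)+\sum_{i\ge1}C(W_i)\big(1+O(\gamma_i/L_i)\big)\,\theta\,(L_i-\gamma_i).$$
For every cell $\gamma_i/L_i\le1/20$, and for a non-crowded cell $\gamma_i/L_i\le2d^{-9/10}\le X^{-3}$. By (11), we may take
$$C(G)=\max\Big\{O(1),\ \max_{W_i\text{ non-crowded}}C(W_i)\big(1+O(X_i^{-3})\big)\Big\}.$$

None of the implied constants depends on $C(\cdot)$. Unwinding the recursion bounds $C(G)$ by a constant times the product of the factors $1+O(X^{-3})$ and $1+O(X^{-1/5})$ along one branch. By (14), this product is bounded. ∎
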